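# A SHORT PROOF OF THE OPTIMALITY SYSTEM FOR STATIONARY MHD CONTROL IN VELOCITY-CURRENT FORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality system of Griesse and Kunisch for the control of stationary magnetohydrodynamics (MHD) is derived from an explicit formula for the multiplier and one contraction. No lifting of boundary data, inf-sup condition, compactness, or abstract multiplier theorem is used. The result covers every local optimum at which the linearized constraint is surjective, except for one degenerate configuration with the injected current at its bound. In that configuration the published conclusion is shown to be false. The configuration is excluded for all but countably many values of the bound. Whether it occurs for the remaining values is left open.

**Key words.** optimal control, magnetohydrodynamics, Lagrange multipliers, constraint qualification

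**AMS subject classifications.** 49K20, 49K27, 76D55, 76W05

## 1. Introduction.

A liquid metal can be steered by the currents that pass through it and by the magnetic fields that surround it. Griesse and Kunisch [6] posed the choice of these currents and fields as an optimal control problem. Their main theorem [6, Thm. 3.11] asserts that a local optimum at which the linearized constraint is surjective has a unique Lagrange multiplier, which satisfies an adjoint MHD system and three scalar conditions.

The purpose of this paper is to give a short, self-contained proof. We keep the boundary condition for the current as one of the equations. The constraint is then a polynomial of degree two, whose derivative displays the optimality system term by term. The multiplier is written down from a right inverse of this derivative, and a single contraction verifies all conditions, including the variational inequality.

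One qualification is necessary. Suppose that the injected current is at its bound $r$ and that no solution of the linearized equations changes this current. The wording of [6, Thm. 3.11] admits this case, but the multiplier theorem invoked there does not apply to it. We show that there are then either no multipliers or infinitely many, and that the case can arise for at most countably many $r$. Thus we prove the published statement as it stands for all other $r$, and, for every $r$, at each optimum where its conclusion is true.

We next relate the argument to earlier work. The velocity-current formulation is due to Meir and Schmidt [11]. The proof in [6] homogenizes the problem by liftings obtained from inf-sup conditions and applies the multiplier theorem of Maurer and Zowe [10], which rests on a stability theorem for convex constraints and a separation argument. It leaves the elimination of the control-dependent lifting to the reader. Elementary penalty proofs of multiplier rules, such as [7], use compactness in finite dimensions; see [2] for the related asymptotic approach in Banach spaces. Tan [14] replaces separation by a convergence analysis of the augmented Lagrangian method.

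Our argument is closest to the classical one of Lyusternik [9] and Graves [5], to whom the idea of correcting a tangent direction by iteration belongs. The formula for the multiplier is the usual adjoint formula. The link between linear independence and uniqueness of multipliers is also known [8, 15], as is the use of Sard-type theorems to make constraint qualifications generic [1, 13]. Our contribution is the reduction of the MHD theorem to these few steps and the determination of its exact range of validity.

Section 2 collects the estimates we need. Section 3 proves the optimality system and, as a by-product, the second order condition of [6]. Section 4 and the appendix treat the degenerate case and are not used in section 3. Section 5 concludes.

In the fluid region $\Omega$, the velocity $\mathbf u$, pressure $p$, current density $\mathbf J$, and electric potential $\phi$ satisfy

$$
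\begin{aligned}
\varrho(\mathbf u\cdot\nabla)\mathbf u-\eta\Delta\mathbf u+\nabla p&=\mathbf J\times\mathbf B, &\qquad \nabla\cdot\mathbf u&=0,\\
\sigma^{-1}\mathbf J+\nabla\phi&=\mathbf u\times\mathbf B, & \nabla\cdot\mathbf J&=0 .
\end{aligned}\tag{1.1}
$$

A current, extended by zero outside its conductor, contributes to the magnetic field $\mathbf B$ through the Biot–Savart operator

$$
\mathcal B(\mathbf J)(\xi)=-\frac{\mu}{4\pi}\int_{\mathbb R^3}\frac{\xi-\zeta}{|\xi-\zeta|^3}\times\mathbf J(\zeta)\,d\zeta .\tag{1.2}
$$

The constants $\varrho,\eta,\sigma,\mu$ are positive.

## 2. Function spaces and operators.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Boldface denotes vector fields and their spaces. We use the Hilbert spaces

$$
Y=\mathbf H^1_0(\Omega)\times L^2(\Omega)/\mathbb R\times\mathbf L^2(\Omega)\times H^1(\Omega)/\mathbb R,\qquad X=Y\times\mathbb R^3,
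$$

and write $\langle\cdot,\cdot\rangle$ for the pairing of $Y'$ with $Y$. With $\bar p$ the mean value of $p$, set

$$
\begin{aligned}
a_1(\mathbf u,\mathbf v)&=\eta\int_\Omega\nabla\mathbf u:\nabla\mathbf v, & a_2(\mathbf J,\mathbf K)&=\sigma^{-1}\int_\Omega\mathbf J\cdot\mathbf K,\\
d_1(\mathbf u,p)&=-\int_\Omega(\nabla\cdot\mathbf u)(p-\bar p), & d_2(\mathbf J,\phi)&=\int_\Omega\mathbf J\cdot\nabla\phi,\\
b(\mathbf u,\mathbf v,\mathbf w)&=\varrho\int_\Omega(\mathbf u\cdot\nabla)\mathbf v\cdot\mathbf w,\qquad & c(\mathbf J,\mathbf B,\mathbf v)&=\int_\Omega(\mathbf J\times\mathbf B)\cdot\mathbf v .
\end{aligned}
$$

By Hölder's inequality, $b$ is bounded on $\mathbf L^4\times\mathbf H^1\times\mathbf L^4$ and $c$ is bounded on $\mathbf L^2\times\mathbf L^3\times\mathbf L^6$. Recall also that $H^1(\Omega)\hookrightarrow L^6(\Omega)$.

**LEMMA 2.1 (bound for $\mathcal B$).** *For every bounded domain $G\subset\mathbb R^3$, the operator $\mathcal B$ is bounded from $\mathbf L^2(G)$ to $\mathbf L^2(\mathbb R^3)\cap\mathbf L^3(\mathbb R^3)$.*

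*Proof.* Split $|\xi|^{-2}=k_0+k_1$ into its parts inside and outside the unit ball. Then $k_0\in L^1\cap L^{6/5}$ and $k_1\in L^2\cap L^3$. Young's convolution inequality bounds the $L^2$ and $L^3$ norms of $k_0*|\mathbf J|$ by $C\|\mathbf J\|_{L^2}$. It bounds those of $k_1*|\mathbf J|$ by $C\|\mathbf J\|_{L^1}\le C|G|^{1/2}\|\mathbf J\|_{L^2}$. ∎

## 3. The optimal control problem.

The control $u=(I_{\rm ext},I_{\rm inj},B_{\rm ext})\in\mathbb R^3$ holds the amplitudes of three given fields. These are a current $\widetilde{\mathbf J}_{\rm ext}$ in a separate conductor $\Omega_{\rm ext}$, a current $\widetilde{\mathbf J}_{\rm inj}$ in an attached conductor $\Omega_{\rm inj}$, and a magnetic field $\widetilde{\mathbf B}_{\rm ext}$. With $\mathbf B_1=\mathcal B(\widetilde{\mathbf J}_{\rm ext})$, $\mathbf B_2=\mathcal B(\widetilde{\mathbf J}_{\rm inj})$, and $\mathbf B_3=\widetilde{\mathbf B}_{\rm ext}$, the total field is

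$$
\mathbf B=\mathcal B(\mathbf J)+I_{\rm ext}\mathbf B_1+I_{\rm inj}\mathbf B_2+B_{\rm ext}\mathbf B_3 .\tag{3.1}
$$

The boundary conditions are $\mathbf u=\mathbf h$ and $\mathbf J\cdot\mathbf n=I_{\rm inj}\,j$. Here $\mathbf n$ is the outer normal of $\Omega$, and $j$ equals $\widetilde{\mathbf J}_{\rm inj}\cdot\mathbf n$ on $\partial\Omega\cap\partial\Omega_{\rm inj}$ and zero elsewhere.

We write $x=(y,u)$ with $y=(\mathbf u,p,\mathbf J,\phi)$. It ranges over the affine space $X_{\mathbf h}$ obtained from $X$ by prescribing the trace $\mathbf h$ for $\mathbf u$. The weak form of (1.1) is $e(x)=0$ in $Y'$, where, for $\lambda=(\mathbf v,q,\mathbf K,\psi)\in Y$,

$$
\begin{aligned}
\langle e(x),\lambda\rangle={}&a_1(\mathbf u,\mathbf v)+b(\mathbf u,\mathbf u,\mathbf v)-c(\mathbf J,\mathbf B,\mathbf v)+d_1(\mathbf v,p)+d_1(\mathbf u,q)\\
&+a_2(\mathbf J,\mathbf K)+c(\mathbf K,\mathbf B,\mathbf u)+d_2(\mathbf K,\phi)+d_2(\mathbf J,\psi)-I_{\rm inj}\int_{\partial\Omega}j\psi .
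\end{aligned}\tag{3.2}
$$

Let $(\cdot,\cdot)_u$, $(\cdot,\cdot)_B$, $(\cdot,\cdot)_J$ be the $\mathbf L^2$ products over the observation regions $\Omega_{u,\rm obs}\subset\Omega$, $\Omega_{B,\rm obs}\subset\mathbb R^3$, $\Omega_{J,\rm obs}\subset\Omega$. Define the tracking term

$$
T(x)=\alpha_u\|\mathbf u-\mathbf u_{\rm d}\|_u^2+\alpha_B\|\mathbf B-\mathbf B_{\rm d}\|_B^2+\alpha_J\|\mathbf J-\mathbf J_{\rm d}\|_J^2 .
$$

The problem is to

$$
\begin{aligned}
&\text{minimize } f(x)=\tfrac12\big(T(x)+\gamma_{\rm ext}I_{\rm ext}^2+\gamma_{\rm inj}I_{\rm inj}^2+\gamma_BB_{\rm ext}^2\big)\\
&\text{over } x\in X_{\mathbf h}\text{ subject to } e(x)=0,\quad |I_{\rm inj}|\le r .
\end{aligned}\tag{P}
$$

*Assumption* 3.1 (problem data).

1. $\Omega$, $\Omega_{\rm ext}$, $\Omega_{\rm inj}$ are bounded Lipschitz domains, and $\mathbf h\in\mathbf H^{1/2}(\partial\Omega)$.
2. $\widetilde{\mathbf J}_{\rm ext}\in\mathbf L^2(\Omega_{\rm ext})$, $\widetilde{\mathbf J}_{\rm inj}\in\mathbf H^1(\Omega_{\rm inj})$, $\int_{\partial\Omega}j=0$, and $\widetilde{\mathbf B}_{\rm ext}\in\mathbf L^3(\Omega)$.
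3. The weights $\alpha$ are nonnegative, while the weights $\gamma$ and the bound $r$ are positive. The desired fields are square integrable on their observation regions. If $\alpha_B>0$, then $\widetilde{\mathbf B}_{\rm ext}\in\mathbf L^2(\Omega_{B,\rm obs})$.

These conditions are part of the setting of [6], where the last one is implicit in the finiteness of $f$. We do not need the smallness hypothesis [6, Assumption 3.9].

The unknown in [6] is $(\mathbf u-\mathbf u_0,p,\mathbf J-I_{\rm inj}\mathbf J_1,\phi)$, where $\mathbf u_0$ has trace $\mathbf h$, $d_1(\mathbf u_0,\cdot)=0$, and $d_2(\mathbf J_1,\psi)=\int_{\partial\Omega}j\psi$ for all $\psi$. This substitution turns (3.2) into the constraint operator of [6]. It is an affine homeomorphism which leaves the controls unchanged. Hence local optimality, surjectivity of $e_x$, and invertibility of $e_y$ mean the same in both papers.

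For an increment $d=(\delta y,\delta u)\in X$, let $\delta\mathbf B$ be given by (3.1) with $(\delta\mathbf J,\delta u)$ in place of $(\mathbf J,u)$.

**LEMMA 3.2 (exact expansions).** *Under Assumption 3.1, for $x\in X_{\mathbf h}$ and $d\in X$,*

$$
e(x+d)=e(x)+Ld+Q(d,d),\qquad f(x+d)=f(x)+\ell d+g(d).\tag{3.3}
$$

*Here $L=e_x(x):X\to Y'$ and $\ell\in X'$ are bounded and linear, $Q:X\times X\to Y'$ is bounded and bilinear, and $\frac\gamma2|\delta u|^2\le g(d)\le C\|d\|^2$, where $\gamma$ is the smallest control weight.*

*Proof.* Multiplying out gives

$$
\begin{aligned}
\langle Ld,\lambda\rangle={}&a_1(\delta\mathbf u,\mathbf v)+b(\delta\mathbf u,\mathbf u,\mathbf v)+b(\mathbf u,\delta\mathbf u,\mathbf v)+d_1(\delta\mathbf u,q)+c(\mathbf K,\mathbf B,\delta\mathbf u)\\
&+d_1(\mathbf v,\delta p)+a_2(\delta\mathbf J,\mathbf K)-c(\delta\mathbf J,\mathbf B,\mathbf v)+d_2(\delta\mathbf J,\psi)+d_2(\mathbf K,\delta\phi)\\
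&-c(\mathbf J,\delta\mathbf B,\mathbf v)+c(\mathbf K,\delta\mathbf B,\mathbf u)-\delta I_{\rm inj}\int_{\partial\Omega}j\psi,\\[2pt]
\langle Q(d,d'),\lambda\rangle={}&b(\delta\mathbf u,\delta\mathbf u',\mathbf v)-c(\delta\mathbf J,\delta\mathbf B',\mathbf v)+c(\mathbf K,\delta\mathbf B',\delta\mathbf u),\\[2pt]
\ell d={}&\alpha_u(\mathbf u-\mathbf u_{\rm d},\delta\mathbf u)_u+\alpha_B(\mathbf B-\mathbf B_{\rm d},\delta\mathbf B)_B+\alpha_J(\mathbf J-\mathbf J_{\rm d},\delta\mathbf J)_J\\
&+\gamma_{\rm ext}I_{\rm ext}\delta I_{\rm ext}+\gamma_{\rm inj}I_{\rm inj}\delta I_{\rm inj}+\gamma_BB_{\rm ext}\delta B_{\rm ext}.
\end{aligned}
$$

The remainder $g(d)$ is the objective evaluated at $d$ with zero desired fields. The bounds follow from section 2 and, since $j\in L^2(\partial\Omega)$, from the trace theorem. ∎

We call a solution $x$ of $e(x)=0$ *degenerate* if $L$ is surjective, $|I_{\rm inj}|=r$, and $\delta I_{\rm inj}=0$ for every $d\in\ker L$. In particular, $x$ is not degenerate if $|I_{\rm inj}|<r$ or if $e_y(x)$ is surjective.

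**THEOREM 3.3 (optimality system).** *Let Assumption 3.1 hold. Let $x$ be a local optimum of* (P) *such that $e_x(x)$ is surjective and $x$ is not degenerate. Then there is exactly one $\lambda=(\mathbf v,q,\mathbf K,\psi)\in Y$ which satisfies the adjoint equations*

$$
\begin{aligned}
a_1(\delta\mathbf u,\mathbf v)+b(\delta\mathbf u,\mathbf u,\mathbf v)+b(\mathbf u,\delta\mathbf u,\mathbf v)+d_1(\delta\mathbf u,q)\qquad&\\
+\,c(\mathbf K,\mathbf B,\delta\mathbf u)+\alpha_u(\mathbf u-\mathbf u_{\rm d},\delta\mathbf u)_u&=0,\\
d_1(\mathbf v,\delta p)&=0,\\
a_2(\delta\mathbf J,\mathbf K)-c(\delta\mathbf J,\mathbf B,\mathbf v)+d_2(\delta\mathbf J,\psi)\qquad&\\
+\,F(\mathcal B(\delta\mathbf J))+\alpha_J(\mathbf J-\mathbf J_{\rm d},\delta\mathbf J)_J&=0,\\
d_2(\mathbf K,\delta\phi)&=0
\end{aligned}\tag{3.4}
$$

*for all $\delta y\in Y$, together with*

$$
\begin{aligned}
\gamma_{\rm ext}I_{\rm ext}+F(\mathbf B_1)&=0,\\
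\Big[\gamma_{\rm inj}I_{\rm inj}+F(\mathbf B_2)-\int_{\partial\Omega}j\psi\Big](\bar I-I_{\rm inj})&\ge0\quad\text{for all }|\bar I|\le r,\\
\gamma_BB_{\rm ext}+F(\mathbf B_3)&=0,
\end{aligned}\tag{3.5}
$$

*where $F(\mathbf C)=-c(\mathbf J,\mathbf C,\mathbf v)+c(\mathbf K,\mathbf C,\mathbf u)+\alpha_B(\mathbf B-\mathbf B_{\rm d},\mathbf C)_B$.*

These are the relations (3.27)–(3.28) of [6].

*Proof.* In $\ell d+\langle Ld,\lambda\rangle$, the terms containing $\delta\mathbf B$ add up to $F(\delta\mathbf B)$. Sorting all terms by the seven components of $d$ shows that (3.4)–(3.5) is equivalent to

$$
\ell d+\langle Ld,\lambda\rangle\ge0\qquad\text{for all } d\in D:=\{d\in X:\ |I_{\rm inj}+\delta I_{\rm inj}|\le r\}.\tag{3.6}
$$

*The multiplier.* Let $Z=X$ if $|I_{\rm inj}|<r$, and let $Z=\{d\in X:\delta I_{\rm inj}=0\}$ otherwise. Then $LZ=Y'$, because in the second case nondegeneracy gives $X=Z+\ker L$. By the bounded inverse theorem, applied on the orthogonal complement of $Z\cap\ker L$ in $Z$, there is a bounded linear map $R:Y'\to Z$ with $LR=\mathrm{id}$. Define $\lambda\in Y$ by

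$$
\langle w,\lambda\rangle=-\ell(Rw)\qquad\text{for all } w\in Y'.\tag{3.7}
$$

Small multiples of $\pm Rw$ belong to $D$. Hence every solution of (3.6) satisfies (3.7), which proves uniqueness.

*Verification of* (3.6). Fix $d\in D$ and put $k=d-RLd$. Then

$$
Lk=0,\qquad \ell k=\ell d+\langle Ld,\lambda\rangle,
$$

so we must show that $\ell k\ge0$. Let $C=\|R\|\,\|Q\|$, and let $0<t\le1$ satisfy $8Ct\|k\|\le1$. On the ball $\|z\|\le2t\|k\|$, the map $z\mapsto RQ(z,z)$ is bounded by $4Ct^2\|k\|^2\le t\|k\|$ and has Lipschitz constant at most $4Ct\|k\|\le\frac12$. The contraction principle therefore yields a point $z_t$ of this ball with

$$
z_t=tk-RQ(z_t,z_t)=tk+O(t^2).
$$

Applying $L$ gives $Lz_t+Q(z_t,z_t)=0$, that is, $e(x+z_t)=0$.

Moreover, $z_t\in D$ for small $t$. If $|I_{\rm inj}|<r$, this holds because $z_t\to0$. If $|I_{\rm inj}|=r$, it holds because $td\in D$ and $z_t-td\in Z$. Thus $x+z_t$ is feasible, and local optimality implies

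$$
0\le f(x+z_t)-f(x)=t\,\ell k+O(t^2).
$$

Dividing by $t$ and letting $t\downarrow0$ proves the claim. ∎

The same expansions give the sufficient condition of [6, Prop. 3.12]. Write $Ld=L_y\delta y+L_u\delta u$.

**PROPOSITION 3.4 (second order sufficient condition).** *Let Assumption 3.1 hold, let $x$ be feasible, and let $\lambda$ satisfy* (3.4)–(3.5). *Suppose that $L_y$ is boundedly invertible, and put $M=\|L_y^{-1}\|$ and $N=\|L_y^{-1}L_u\|$. If $T(x)$ is sufficiently small in terms of $M$, $N$, and the data, then there is $\kappa>0$ such that*

$$f(x+d)\ge f(x)+\kappa\|d\|^2$$

*for all feasible $x+d$ near $x$.*

*Proof.* Feasibility gives $Ld+Q(d,d)=0$, whence $\|d\|\le(N+1)|\delta u|+M\|Q\|\|d\|^2$. So $\|d\|\le2(N+1)|\delta u|$ for small $d$. By (3.3) and (3.6),

$$
f(x+d)-f(x)=\ell d+\langle Ld+Q(d,d),\lambda\rangle+g(d)\ge\Big(\frac{\gamma}{8(N+1)^2}-\|Q\|\|\lambda\|\Big)\|d\|^2 .
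$$

The adjoint equations read $\langle L_y\delta y,\lambda\rangle=-\ell(\delta y,0)$. By the Cauchy–Schwarz inequality they imply $\|\lambda\|\le CM\,T(x)^{1/2}$, with $C$ depending only on the data. The coefficient of $\|d\|^2$ is therefore positive for small $T(x)$. ∎

## 4. Degenerate solutions.

The statement in [6] does not exclude degenerate optima. We first show that its conclusion cannot hold at such a point.

**PROPOSITION 4.1 (failure at degenerate solutions).** *Under Assumption 3.1, if $x$ is degenerate, then* (3.4)–(3.5) *has either no solution $\lambda$ or infinitely many.*

*Proof.* Let $R:Y'\to X$ be a bounded right inverse of $L$. Define $\omega\in Y$ by letting $\langle w,\omega\rangle$ be $\operatorname{sign}(I_{\rm inj})$ times the $I_{\rm inj}$-component of $Rw$. Since $d-RLd\in\ker L$, degeneracy gives

$$
\langle Ld,\omega\rangle=\operatorname{sign}(I_{\rm inj})\,\delta I_{\rm inj}\qquad\text{for all } d\in X.
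$$

Hence $\omega\ne0$, and $\langle Ld,\omega\rangle\le0$ on $D$. If $\lambda$ solves (3.6), then so does $\lambda-s\omega$ for every $s\ge0$. ∎

*Remark* 4.2. The regularity condition of [10], on which the proof in [6] relies, requires that $L$ map the cone generated by $D$ onto $Y'$. At a degenerate point the image lies in the half-space $\langle\cdot,\omega\rangle\le0$. Theorem 3.3 thus covers every case to which that proof applies.

Surjectivity alone cannot replace this condition in an abstract argument. To see this, minimize $(y-1)^2+I^2$ over $(y,I)\in\mathbb R^2$ subject to $y^2+1-I=0$ and $|I|\le1$. The only feasible point is $(0,1)$, and the derivative of the constraint is surjective there. Yet the adjoint equation reads $-2+0\cdot\lambda=0$.

**PROPOSITION 4.3 (exceptional bounds).** *Under Assumption 3.1, there is an at most countable set $\mathcal N\subset(0,\infty)$, depending only on the data of the state equation, such that no degenerate solution exists if $r\notin\mathcal N$.*

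*Proof.* See the appendix. ∎

Combining Theorem 3.3 with Propositions 4.1 and 4.3 gives the following.

**COROLLARY 4.4.** *Let Assumption 3.1 hold, and let $x$ be a local optimum of* (P) *with $e_x(x)$ surjective. Then* (3.4)–(3.5) *has a unique solution if and only if $x$ is not degenerate. For $r\notin\mathcal N$ this is always the case, so that* [6, Thm. 3.11] *holds exactly as stated.*

## 5. Conclusion and outlook.

At a nondegenerate optimum with surjective linearization, the MHD optimality system follows from the boundedness of the forms in (3.2), one right inverse, and one contraction. At a degenerate optimum, existence or uniqueness of the multiplier fails. We have not constructed MHD data with a degenerate optimum, nor have we shown that none exist. Deciding whether $\mathcal N$ can always be taken empty remains open.

## Appendix. Proof of Proposition 4.3.

Besides Rellich's theorem and Poincaré's inequality, we use three published results.

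(i) On a bounded Lipschitz domain, $\|p\|_{L^2(\Omega)/\mathbb R}\le C\|\nabla p\|_{\mathbf H^{-1}(\Omega)}$ for all $p\in L^2(\Omega)$ [4, Chap. I, §2].

(ii) In the implicit function theorem in Banach spaces, the implicit function is real analytic if the defining map is [3, §15].

(iii) A real analytic function on an open subset of $\mathbb R^n$ has at most countably many critical values [12].

We first show that $\ker L$ is finite-dimensional at every $x\in X_{\mathbf h}$. Observe that $\mathcal B:\mathbf L^2(\Omega)\to\mathbf L^3(\Omega)$ is compact. Indeed, its kernel enters only on a bounded set, where it is an $L^{6/5}$ limit of smooth kernels. By Young's inequality, $\mathcal B$ is then a norm limit of compact operators.

Suppose that $(d_n)$ is an orthonormal sequence in $\ker L$. Then $d_n\rightharpoonup0$, so $\delta u_n\to0$ in $\mathbb R^3$, $\delta\mathbf B_n\to0$ in $\mathbf L^3(\Omega)$, and $\delta\mathbf u_n\to0$ in $\mathbf L^4(\Omega)$. Testing $Ld_n=0$ with $(\delta\mathbf u_n,-\delta p_n,\delta\mathbf J_n,-\delta\phi_n)$ gives

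$$
\begin{aligned}
a_1(\delta\mathbf u_n,\delta\mathbf u_n)+a_2(\delta\mathbf J_n,\delta\mathbf J_n)={}&-b(\delta\mathbf u_n,\mathbf u,\delta\mathbf u_n)-b(\mathbf u,\delta\mathbf u_n,\delta\mathbf u_n)\\
&+c(\mathbf J,\delta\mathbf B_n,\delta\mathbf u_n)-c(\delta\mathbf J_n,\delta\mathbf B_n,\mathbf u)\\
&-\delta I_{{\rm inj},n}\int_{\partial\Omega}j\,\delta\phi_n .
\end{aligned}
$$

Every term on the right tends to zero. Hence $\delta\mathbf u_n\to0$ in $\mathbf H^1_0$ and $\delta\mathbf J_n\to0$ in $\mathbf L^2$. Testing with $(\mathbf v,0,\mathbf K,0)$ now shows that $\nabla\delta p_n\to0$ in $\mathbf H^{-1}$ and $\nabla\delta\phi_n\to0$ in $\mathbf L^2$. By (i) and Poincaré's inequality, $d_n\to0$ in $X$, a contradiction.

Let $\mathcal M$ be the set of all $x\in X_{\mathbf h}$ with $e(x)=0$ and $e_x(x)$ surjective. It does not depend on $r$ or on $f$. For $x\in\mathcal M$, the map $L$ is an isomorphism from $(\ker L)^\perp$ onto $Y'$, and $e$ is a polynomial. By (ii), there is a neighborhood $W$ of $x$ in which the solutions of $e=0$ are the points $\Gamma(k)$, where $\Gamma$ is real analytic on an open subset of the finite-dimensional space $\ker L$.

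Differentiating $e(\Gamma(k))=0$ shows that the range of $\Gamma'(k)$ lies in $\ker e_x(\Gamma(k))$. If $\Gamma(k)$ is degenerate for the bound $r$, then $k$ is therefore a critical point of the $I_{\rm inj}$-component of $\Gamma$, with critical value $r$ or $-r$. By (iii), at most countably many $r$ arise in this way from $W$. Since $X$ is separable, countably many such neighborhoods cover $\mathcal M$. We take $\mathcal N$ to be the union of the resulting sets of values $r$. ∎

## REFERENCES

[1] J. Bolte, A. Hochart, and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[2] E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim., 30 (2020), pp. 2956–2982.

[3] K. Deimling, *Nonlinear Functional Analysis*, Springer-Verlag, Berlin, 1985.

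[4] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer-Verlag, Berlin, 1986.

[5] L. M. Graves, *Some mapping theorems*, Duke Math. J., 17 (1950), pp. 111–114.

[6] R. Griesse and K. Kunisch, *Optimal control for a stationary MHD system in velocity-current formulation*, SIAM J. Control Optim., 45 (2006), pp. 1822–1845.

[7] G. Haeser and D. O. dos Santos, *A simple proof of existence of Lagrange multipliers*, arXiv:2402.05335, 2024.

[8] J. Kyparisis, *On uniqueness of Kuhn–Tucker multipliers in nonlinear programming*, Math. Programming, 32 (1985), pp. 242–246.

[9] L. A. Lyusternik, *On conditional extrema of functionals*, Mat. Sb., 41 (1934), pp. 390–401.

[10] H. Maurer and J. Zowe, *First and second order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming, 16 (1979), pp. 98–110.

[11] A. J. Meir and P. G. Schmidt, *Analysis and numerical approximation of a stationary MHD flow problem with nonideal boundary*, SIAM J. Numer. Anal., 36 (1999), pp. 1304–1332.

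[12] J. Souček and V. Souček, *Morse–Sard theorem for real-analytic functions*, Comment. Math. Univ. Carolin., 13 (1972), pp. 45–51.

[13] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[14] Z. Tan, *On Lagrange multipliers of constrained optimization in Hilbert spaces*, arXiv:2306.03261, 2023.

[15] G. Wachsmuth, *On LICQ and the uniqueness of Lagrange multipliers*, Oper. Res. Lett., 41 (2013), pp. 78–80.
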